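# The ABB theorem without bounded bases: normal cones in polyhedral spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every maximal element of a weakly compact convex subset of $c_0$ is a norm limit of points supported by strictly positive functionals. The strong Arrow–Barankin–Blackwell theorem therefore holds for a lattice cone that has no bounded base and contains normalized weakly null sequences. More generally, in an isomorphically polyhedral Banach space the theorem holds for a cone with base if and only if the cone is normal. It holds for the positive cone of $C(\Omega)$ exactly when the compact space $\Omega$ is scattered. An example shows that polyhedrality cannot be weakened to $c_0$-saturation.

## 1. Introduction

Consider a real Banach space $X$ ordered by a closed convex cone $P\neq\{0\}$. Throughout, $P$ is assumed to have a base. This amounts to the nonemptiness of
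$$\operatorname{inn}P^*=\{f\in X^*:\ f(u)>0\ \text{ for all } u\in P\setminus\{0\}\}.$$
A point of a convex set at which some $f\in\operatorname{inn}P^*$ attains its maximum is called positive, and such a point is maximal for the order. Arrow, Barankin and Blackwell [1] proved that, for compact convex sets in $\mathbb R^n$ ordered by $\mathbb R^n_+$, the positive points are dense among the maximal ones (the ABB theorem). In economic terms, every efficient allocation is close to one that is sustained by strictly positive prices.

For weakly compact convex sets the density always holds in the weak topology [5, Theorem 2.1]. The delicate question is for which cones it holds in norm. Jahn [12] obtained norm density for Bishop–Phelps cones, Petschke [17] for cones with a bounded base (see also [10]), and Ng and Zheng [15] for quasi-Bishop–Phelps cones. Other results impose a continuity or dentability hypothesis on the set [2, 11]. As far as we know, each of the known conditions on the cone forces its weakly null sequences to be norm null, so that a weak approximation is automatically strong.

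Daniilidis, De Bernardi and Miglierina [5] showed that norm density fails for $\ell^2_+$. They concluded that a bounded base, or some variant of this assumption, is essentially necessary. The natural test is the lattice cone of $c_0$, the space of commodity streams that vanish in the long run. It has no bounded base, and its unit vectors are weakly null.

In this work we show that the strong ABB theorem nevertheless holds for $(c_0)_+$. In fact we determine all the cones for which it holds in $c_0$, and in any isomorphically polyhedral space: they are exactly the normal cones (Theorem 3.1). The sufficiency is a case of a result for arbitrary Banach spaces that also contains Petschke's theorem (Theorem 3.2). We then settle the case of the lattices $C(\Omega)$ (Corollary 3.9). We also construct a $c_0$-saturated Banach lattice in which the theorem fails (Proposition 3.10).

The proof begins with the dilating cones of Borwein and Zhuang [3] and then takes a different route. From a counterexample we build a map on finite compound lotteries that stays away from the origin, tends weakly to it, and satisfies a Lipschitz condition. A Ramsey-type argument shows that polyhedral spaces admit no such map with relatively weakly compact range. This argument combines the Hex theorem [9] with a transfinite iteration of ultrafilter limits. Two earlier ideas lie behind it: Corson's use of Brouwer's theorem against convex coverings [4], and Kalton's concentration of Lipschitz maps with values in reflexive spaces [13].

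## 2. Notation and preliminaries

We write $x\preceq y$ when $y-x\in P$, and $d$ for the norm distance between points or sets. For $K\subset X$ we put
$$\operatorname{Max}(K,P)=\{x\in K:\ K\cap(x+P)=\{x\}\},$$
$$\operatorname{Pos}(K,P)=\{x\in K:\ f(x)=\sup f(K)\text{ for some }f\in\operatorname{inn}P^*\}.$$

**Definition 2.1** (Strong ABB property). The cone $P$ has the *strong ABB property* if $\operatorname{Max}(K,P)\subset\overline{\operatorname{Pos}(K,P)}^{\|\cdot\|}$ for every weakly compact convex set $K\subset X$.

The cone is *normal* if there is $M$ such that $0\preceq x\preceq y$ implies $\|x\|\le M\|y\|$. The positive cones of Banach lattices and the cones with a bounded base are normal.

Fix $f_0\in\operatorname{inn}P^*$ of norm one. For $0<\delta<1$ set
$$P_\delta=\{x\in X:\ d(x,P)\le\delta f_0(x)\}.$$
These closed convex cones decrease to $P$ as $\delta\searrow0$. The next lemma is a version of the dilation argument of [3].

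**Lemma 2.2** (Dilating cones).

1. If $K$ is weakly compact and convex and $y\in K$, then $y+P_\delta$ meets $\operatorname{Pos}(K,P)$.
2. If $P$ is normal, there are $\delta,\kappa>0$ such that $d(x,-P_\delta)\ge\kappa\|x\|$ for all $x\in P_\delta$.

*Proof.* (1) Let $y'$ maximize $f_0$ on $K\cap(y+P_\delta)$. Since $f_0>0$ on $P_\delta\setminus\{0\}$, we have $K\cap(y'+P_\delta)=\{y'\}$. The interior of $P_\delta$ contains $P\setminus\{0\}$ and does not contain $0$. A functional separating $K$ from $y'+\operatorname{int}P_\delta$ is thus strictly positive on $P$ and supports $K$ at $y'$.

(2) If $x+a\in P$ and $b-x\in P$, then $0\preceq x+a\preceq a+b$. Hence
$$\|x\|\le M'\bigl(d(x,P)+d(x,-P)\bigr),\qquad M'=M+1.$$
For $x,q\in P_\delta$ we have $d(x,P)\le\delta\|x\|$ and
$$d(x,-P)\le\|x+q\|+\delta\|q\|\le2\|x+q\|+\delta\|x\|.$$
Taking $\delta=1/(4M')$ gives $\|x\|\le4M'\|x+q\|$. ∎

A Banach space is *polyhedral* if the unit ball of each finite-dimensional subspace is a polytope. It is *isomorphically polyhedral* if this holds for an equivalent norm. A *boundary* of $X$ is a set $B\subset B_{X^*}$ such that every $x\in X$ satisfies $f(x)=\|x\|$ for some $f\in B$.

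**Theorem 2.3** (Fonf [7, 8]; see also [14]). A separable Banach space is isomorphically polyhedral if and only if it has a countable boundary for some equivalent norm. Such a space has separable dual. It is also $c_0$-saturated, that is, each of its infinite-dimensional closed subspaces contains a copy of $c_0$.

We call $X$ *separably polyhedral* if all its separable closed subspaces are isomorphically polyhedral. Every isomorphically polyhedral space has this property. So has $C(\Omega)$ for $\Omega$ compact and scattered. Indeed, a separable subspace embeds in $C(\Omega')$ for some metrizable continuous image $\Omega'$ of $\Omega$, and $\Omega'$ is countable [16].

**Theorem 2.4** (Hex theorem [9]). Let $\{0,\dots,N\}^D$ be covered by sets $E_1,\dots,E_D$. Then some $E_i$ contains a finite sequence of points, with consecutive terms at $\ell^\infty$-distance at most $1$, that starts on the face $\{a_i=0\}$ and ends on the face $\{a_i=N\}$.

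We also use some standard facts, for which we refer to [6]. A nonempty weakly compact subset of a separable Banach space is weakly metrizable, and it has a point of weak-to-norm continuity. We need Rosenthal's $\ell^1$ theorem and the Bessaga–Pełczyński selection principle as well.

The image of an ultrafilter $\mathcal U$ under a map $z$ is denoted by $z(\mathcal U)$. Limits of ultrafilters are always weak limits.

**Definition 2.5** (Lotteries). A *lottery* over a set $I$ is a finite rooted binary tree in which each leaf carries a *label* from $I$ and each inner node $\nu$ carries a rational *weight* $s_\nu\in[0,1]$. Nodes are finite $0$–$1$ words, and an inner node $\nu$ has the two children $\nu0$ and $\nu1$.

The root has *mass* $1$. The children of $\nu$ receive the fractions $1-s_\nu$ and $s_\nu$ of the mass of $\nu$. The *support* $\operatorname{supp}t$ of a lottery $t$ is the set of labels of its leaves of positive mass. Two lotteries are *equivalent* if they coincide once all nodes of mass zero are deleted.

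We write $\mathcal L(I)$ for the set of lotteries over $I$, and $\mathcal L=\mathcal L(\mathbb N)$. The set $\mathcal L$ is countable.

**Definition 2.6** (Tame maps). A map $z$ from $\mathcal L(I)$ to a Banach space is *tame* if the following two conditions hold.

- **(T1)** $z$ takes the same value on equivalent lotteries.
- **(T2)** For every word $\nu$ there is a constant $L_\nu$ such that $\|z(t)-z(t')\|\le L_\nu|s_\nu-s'_\nu|$ whenever $t$ and $t'$ differ only in their weights $s_\nu,s'_\nu$ at the node $\nu$.

The constants $L_\nu$ may grow arbitrarily fast with $\nu$. What matters is that they do not depend on the rest of the lottery.

## 3. Main results

Our aim is to prove the following two theorems.

**Theorem 3.1** (Characterization in polyhedral spaces). Let $X$ be a separably polyhedral Banach space and $P\subset X$ a closed convex cone with base. Then $P$ has the strong ABB property if and only if it is normal. In particular, $(c_0)_+$ has the strong ABB property.

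**Theorem 3.2** (Density result for normal cones). Let $P$ be a normal closed convex cone with base in a Banach space $X$. Assume that there is a bounded operator $T$ from $X$ to a separably polyhedral space such that every weakly null sequence $(p_n)\subset P$ with $\|Tp_n\|\to0$ is norm null. Then $P$ has the strong ABB property.

The choice $T=0$ recovers the case of a bounded base. The choice $T(x_n)=(\int x_n)_n$ covers the positive cone of the $c_0$-sum of a sequence of copies of $L^1[0,1]$.

The first two subsections construct tame maps and study their limits. The third proves Theorem 3.2. The last one proves the necessity in Theorem 3.1 and shows the limits of the result.

### 3.1. Construction of tame maps

In the next statement the maps $r_n$ may be completely irregular. The proof uses only that $r_n((1-c)y+cy')$ almost dominates $y$ when $c$ is small.

**Proposition 3.3** (Tame selection). Let $K_1\supset K_2\supset\cdots$ be nonempty convex subsets of $X$ of diameter at most $1$. Let $\rho$ be a sublinear functional with $0\le\rho\le\|\cdot\|$, and let $0<a\le1$. Assume that there are maps $r_n:K_n\to K_n$ with
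$$\rho(y-r_n(y))=0\quad\text{and}\quad\rho(r_n(y))\ge a\qquad(y\in K_n).$$
Then there is a tame map $z:\mathcal L\to K_1$ such that $z(t)\in K_{\min\operatorname{supp}t}$ and $\rho(z(t))\ge a/2$ for all $t\in\mathcal L$.

*Proof.* Number the $0$–$1$ words $1,2,\dots$ in order of nondecreasing length. Let $\mathcal F$ be the convex set of maps $g:\mathcal L\to K_1$ that satisfy (T1) and $g(t)\in K_{\min\operatorname{supp}t}$ for all $t$. Call $h\in\mathcal F$ an *$\varepsilon$-improvement* of $g\in\mathcal F$ if
$$\rho(g(t)-h(t))\le\varepsilon\quad\text{and}\quad\rho(h(t))\ge a-\varepsilon\qquad(t\in\mathcal L).$$

Fix $n$. By downward induction on $j=n+1,n,\dots,1$ we define a procedure $\Pi^n_j$.

- Its input is a tolerance $\varepsilon\in(0,1)$, a map $g\in\mathcal F$, and constants $L_j,\dots,L_n$ for which $g$ satisfies (T2) at the nodes $j,\dots,n$.
- Its output is an $\varepsilon$-improvement $h$ of $g$, and constants $L'_i\ge L_i$ for which $h$ satisfies (T2) at the same nodes.

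The procedure $\Pi^n_{n+1}$ returns $h(t)=r_{\min\operatorname{supp}t}(g(t))$.

*Step 1: definition of $\Pi_j^n$ for $j\le n$.* Say that $j$ is *active* in $t$ if it is an inner node of $t$ whose two children have positive mass. For rational $s\in[0,1]$, let $t^s$ be obtained from $t$ by resetting the weight at $j$ to $s$ if $j$ is active, and let $t^s=t$ otherwise. For $\varphi\in\mathcal F$ put $\varphi^s(t)=\varphi(t^s)$.

The class of $t^s$ depends only on the class of $t$, and $\operatorname{supp}t^s\subset\operatorname{supp}t$. Hence $\varphi^s\in\mathcal F$. The weights at the nodes $i>j$ do not affect whether $j$ is active. Hence $\varphi^s$ inherits from $\varphi$ the constants in (T2) at these nodes.

Put $c=\varepsilon/5$. Let $m$ be the least positive integer with $(1-c)^m\le c$, and $N$ the least integer greater than $m(1+L_j/c^2)$. Write $\Pi$ for $\Pi^n_{j+1}$ with tolerance $c^2$. Define
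$$e=\Pi g,\qquad q_0=e^0,\qquad q_N=e^1,$$
and then, for $k=1,\dots,N-1$,
$$q_k=\bigl(\Pi((1-c)q_{k-1}+cg_k)\bigr)^{1/2},\qquad\text{where }\ g_k=\begin{cases}g^{k/N},&k<N-m,\\ q_N,&k\ge N-m.\end{cases}$$
(Here the superscripts are resets, not powers.) The first call to $\Pi$ receives $L_{j+1},\dots,L_n$. Each later call receives the constants returned by the preceding one. These are valid for its input, since the constants never decrease.

If $j$ is not active in $t$, set $h(t)=e(t)$. If it is active with weight $s$, let $h(t)$ be the value at $s$ of the piecewise affine path that passes through $q_k(t)$ at time $k/N$ for $k=0,\dots,N$. Then $h\in\mathcal F$.

When $j$ is active, the vectors $q_k(t)$ do not depend on its weight, and the path joins $e(t^0)=h(t^0)$ to $e(t^1)=h(t^1)$. So $h$ satisfies (T2) at $j$ with $L'_j=N$. (If $j$ has mass zero, this follows from (T1).) At the nodes $j+1,\dots,n$, the map $h$ satisfies (T2) with the constants returned by the last call to $\Pi$.

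*Step 2: $h$ is an $\varepsilon$-improvement of $g$.* Only the lotteries $t$ in which $j$ is active need checking. Fix one, and write $q_k,g_k$ for $q_k(t),g_k(t)$. These vectors do not change when $t$ is replaced by $t^{1/2}$. Therefore $\rho(q_k)\ge a-c^2$ for all $k$. Moreover, for $x\in X$ and $1\le k\le N-1$,
$$\rho(x-q_k)\le(1-c)\rho(x-q_{k-1})+c\,\rho(x-g_k)+c^2.\tag{1}$$

With $x=q_{k-1}$, (1) gives $\rho(q_{k-1}-q_k)\le2c$ for $k\le N-1$. With $x=q_N$ and $k=N-m,\dots,N-1$, it gives
$$\rho(q_N-q_{N-1})\le(1-c)^m+c\le2c.$$
So for every point $y$ of the path there is a vertex $q_k$ with $\rho(q_k-y)\le2c$. It follows that $\rho(h(t))\ge a-c^2-2c\ge a-\varepsilon$.

Next put $x_k=g(t^{k/N})$ and $d_k=\rho(x_k-q_k)$. We have $d_0,d_N\le c^2$. The choice of $N$ gives $\|x_k-x_{k-1}\|\le c^2$ and $\rho(x_k-g_k)\le2c^2$. By (1),
$$d_k\le(1-c)d_{k-1}+4c^2\qquad(1\le k\le N-1),$$
so $d_k\le4c$ for all $k$. If the weight of $j$ lies in $[\frac{k-1}N,\frac kN]$, then $g(t)$ is within $c^2$ of both $x_{k-1}$ and $x_k$. Thus $\rho(g(t)-h(t))\le4c+c^2\le\varepsilon$.

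*Step 3: passage to the limit.* Choose $y_l\in K_l$ for each $l$. Let $g(t)$ be the sum, over the leaves of $t$, of the mass of the leaf times $y_l$, where $l$ is its label. Then $g\in\mathcal F$, and it satisfies (T2) with all constants equal to $1$. Let $z_n$ be the output of $\Pi^n_1$ for this input and tolerance $a/2$.

By induction on $i-j$, the constant $L'_i$ returned by $\Pi^n_j$ depends only on $\varepsilon$ and $L_j,\dots,L_i$. The same is true of all the parameters $c,m,N$ used at the node $i$ during the procedure. In particular, none of these depends on $n\ge i$.

Furthermore, every value at $t$ is computed from values at lotteries with the same tree as $t$. Suppose that all inner nodes of this tree are at most $n$. Then no later node is ever active, so $\Pi^{n'}_{n+1}$ acts on these lotteries as $\Pi^n_{n+1}$ does, for every $n'\ge n$. Hence $z_{n'}(t)=z_n(t)$ for $n'\ge n$. The pointwise limit $z$ of the maps $z_n$ has all the required properties. ∎

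### 3.2. Weak limits of tame maps

Let $\eta=(\eta_\nu)$ be a family of positive numbers indexed by the $0$–$1$ words. An *$\eta$-walk* is a finite sequence $w_0,\dots,w_k$ of lotteries with the same labelled tree, in which the weights of consecutive terms differ by at most $\eta_\nu$ at each node $\nu$. It is an *$\eta$-crossing* if
$$\operatorname{supp}w_0\cap\operatorname{supp}w_k=\emptyset.$$

A set $A\subset\mathcal L$ is *thick* if, for all $\eta$ and $m$, it contains an $\eta$-crossing whose labels are all at least $m$. An ultrafilter on $\mathcal L$ is *thick* if all its members are. For every $m$, a thick ultrafilter contains the set of lotteries whose labels are all at least $m$, because the complement of that set is not thick.

**Lemma 3.4.** There exists a thick ultrafilter on $\mathcal L$.

*Proof.* It suffices to show that $\mathcal L$ is not the union of finitely many non-thick sets $A_1,\dots,A_D$. Suppose it is, and choose $\eta$ and $m$ that witness the non-thickness of all of them.

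Take the complete binary tree of height $D$, with distinct labels that are all at least $m$. Choose $N$ with $1/N\le\eta_\nu$ at all its inner nodes. To $a\in\{0,\dots,N\}^D$ associate the lottery in which every word of length $i-1$ has weight $a_i/N$.

If $a_i=0$, only leaves whose $i$-th letter is $0$ can have positive mass. If $a_i=N$, only leaves whose $i$-th letter is $1$ can. By Theorem 2.4, some $A_i$ contains an $\eta$-crossing with labels at least $m$, a contradiction. ∎

Let $W$ be a weakly compact subset of a separable Banach space and $\alpha$ a countable ordinal. Suppose that for each $\gamma<\alpha$ we are given sets $S_\gamma,F_\gamma\subset W$ such that
$$F_\gamma\text{ is weakly closed}\quad\text{and}\quad d(S_\gamma,F_\gamma)>0.$$
For $\beta\le\alpha$, call an ultrafilter $\mathcal V$ on $W$ *$\beta$-good* if there is no $\gamma<\beta$ with $S_\gamma\in\mathcal V$ and $\lim\mathcal V\in F_\gamma$. We assume the following.

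**(H)** For each $\gamma<\alpha$, every $\gamma$-good ultrafilter that contains $S_\gamma$ has its limit in $S_\gamma\cup F_\gamma$.

**Proposition 3.5** (Ramsey-type principle). Under these assumptions, let $\beta\le\alpha$ and let $\mathcal Z$ be a countable family of tame maps $\mathcal L\to W$. Then there is a thick ultrafilter $\mathcal U$ on $\mathcal L$ such that $z(\mathcal U)$ is $\beta$-good for every $z\in\mathcal Z$.

*Proof.* We argue by induction on $\beta$. The case $\beta=0$ is Lemma 3.4. Let $\beta>0$.

For each countable ordinal $\xi>0$, fix ordinals $\xi_l<\xi$ ($l\in\mathbb N$) such that every $\zeta<\xi$ satisfies $\zeta\le\xi_l$ for all large $l$. In particular, this defines a sequence $(\beta_l)$.

*Step 1: adding new labels.* Order $G=\omega_1\times\mathbb N$ lexicographically. The label $(\xi,n)$ has *level* $\xi$ and *index* $n$. Identify $\mathcal L$ with the lotteries whose labels have level $0$. The largest label occurring in a lottery, with zero mass or not, is its *top label*.

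Let $g=(\xi,n)$ with $\xi>0$, let $u\in\mathcal L(G)$ have labels at most $g$, and let $t\in\mathcal L$. Denote by $u[g/t]$ the lottery obtained by replacing each leaf of $u$ labelled $g$ with a copy of $t$, in which each label $l$ is changed to $(\xi_l,l)$. All labels of $u[g/t]$ are smaller than $g$.

By recursion on $g$ we shall choose a thick ultrafilter $\mathcal U_g$ on $\mathcal L$. Along with it we extend every set $A\subset\mathcal L$ to a set $A^*\subset\mathcal L(G)$, and every $z\in\mathcal Z$ to a map $z^*:\mathcal L(G)\to W$. At level $0$ nothing is changed. For $u$ with labels at most $g$ we put
$$u\in A^*\iff\{t:\ u[g/t]\in A^*\}\in\mathcal U_g,\qquad z^*(u)=\lim_{t\to\,\mathcal U_g}z^*(u[g/t]).\tag{2}$$
If $g$ does not occur in $u$, this agrees with the earlier definitions.

Whatever ultrafilters are chosen, induction on the top label gives three facts.

- The operation $A\mapsto A^*$ preserves finite unions, intersections and complements.
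- If $O\subset W$ is relatively weakly open and $z^*(u)\in O$, then $u\in(z^{-1}(O))^*$.
- The map $z^*$ is tame, with the same constants $L_\nu$ as $z$.

For the last fact, observe that the substitution $u\mapsto u[g/t]$ preserves equivalence. It also preserves the relation of differing only in the weight at $\nu$. Finally, the norm is weakly lower semicontinuous.

It remains to choose $\mathcal U_g$ for $g=(\xi,n)$, assuming the extensions defined for labels smaller than $g$. Consider the maps
$$t\longmapsto z^*(u[g/t]),\qquad z\in\mathcal Z,\quad u\text{ with labels at most }g.\tag{3}$$
There are countably many of them. Each is tame, with constant $\sum_\sigma L_{\sigma\nu}$ at $\nu$, where $\sigma$ runs over the leaves of $u$ labelled $g$. By the induction hypothesis we can choose a thick $\mathcal U_g$ whose images under all the maps (3) are $\beta_n$-good.

*Step 2: existence of crossings.* We claim the following.

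> Suppose that $A^*$ contains a lottery whose labels all have level greater than $\xi$. Then, for all $\eta$ and $m$, it contains an $\eta$-crossing whose labels have level $\xi$ and index at least $m$.

Consider the $\eta$-walks $w_0,\dots,w_k$ in $A^*$ with two properties: all labels are at least $(\xi,m)$, and all elements of $\operatorname{supp}w_0\cap\operatorname{supp}w_k$ have level greater than $\xi$. The given lottery alone is such a walk. Choose one whose top label $g=(\zeta,n)$ is as small as possible. If $\zeta=\xi$, this walk is the required crossing.

Suppose that $\zeta>\xi$. The set of $t\in\mathcal L$ such that $w_i[g/t]\in A^*$ for all $i$ belongs to $\mathcal U_g$, so it is thick. Put $\eta'_\nu=\min_\sigma\eta_{\sigma\nu}$, where $\sigma$ runs over the leaves labelled $g$. Choose in this set an $\eta'$-crossing $t_0,\dots,t_r$ whose labels $l$ are so large that $\zeta_l\ge\xi$, $l\ge m$, and $l$ exceeds all indices occurring in the walk. Then
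$$w_0[g/t_0],\ \dots,\ w_k[g/t_0],\ w_k[g/t_1],\ \dots,\ w_k[g/t_r]$$
is an $\eta$-walk in $A^*$ with labels at least $(\xi,m)$.

The new labels are distinct from the old ones, and $t_0,t_r$ have disjoint supports. So the common support of the two ends is contained in $\operatorname{supp}w_0\cap\operatorname{supp}w_k$. The top label has decreased, which contradicts minimality.

*Step 3: values on crossings.* Let $z\in\mathcal Z$ and $\gamma<\beta$, and write $S=S_\gamma$, $F=F_\gamma$. Let $A\subset\mathcal L$ satisfy $z(A)\subset S$. Choose $m$ such that $\beta_n\ge\gamma$ for all $n\ge m$, and choose $\eta$ such that $\sum_\nu L_\nu\eta_\nu<d(S,F)$. We claim the following.

> Every $\eta$-crossing in $A^*$ whose indices are at least $m$ is mapped into $S$ by $z^*$.

First we show that $z^*(u)\in S\cup F$ for every $u\in A^*$ with indices at least $m$. We use induction on the top label $g$, the case of level $0$ being clear. For $\mathcal U_g$-almost all $t$, the lottery $u[g/t]$ lies in $A^*$ and has indices at least $m$. So the image of $\mathcal U_g$ under (3) contains $S$ or $F$. This image is $\gamma$-good by the choice of $m$. By (H), or because $F$ is weakly closed, its limit $z^*(u)$ lies in $S\cup F$.

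By tameness and the choice of $\eta$, each crossing under consideration is therefore mapped either entirely into $S$ or entirely into $F$. Suppose that some crossing is mapped into $F$. Take such a crossing $w_0,\dots,w_k$ whose top label $g$ is as small as possible. The level of $g$ is not $0$, since $z(A)\subset S$. The two ends have disjoint supports, so after reversing the crossing if necessary we may assume that $g\notin\operatorname{supp}w_0$.

Choose $t$ such that $w_i[g/t]\in A^*$ for all $i$, and such that the labels of $t$ exceed all indices occurring in the crossing. The set of such $t$ belongs to $\mathcal U_g$. Then $w_0[g/t],\dots,w_k[g/t]$ is an $\eta$-crossing in $A^*$, with indices at least $m$ and a smaller top label. Its first term is equivalent to $w_0$, so
$$z^*(w_0[g/t])=z^*(w_0)\in F.$$
The whole new crossing is thus mapped into $F$, which contradicts minimality.

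*Step 4: conclusion.* Call $A\subset\mathcal L$ *large* if, for every $\xi<\omega_1$, the set $A^*$ contains a lottery whose labels all have level greater than $\xi$. The set $\mathcal L$ is large. If a finite union is large, then so is one of its terms. Every large set is thick, by Step 2 with $\xi=0$.

Let $A$ be large, $z\in\mathcal Z$ and $\gamma<\beta$. We show that $A$ has a large subset $A'$ such that
$$z(A')\cap S_\gamma=\emptyset\qquad\text{or}\qquad\overline{z(A')}^{\,w}\cap F_\gamma=\emptyset.\tag{4}$$
If $A\setminus z^{-1}(S_\gamma)$ is large, we are done. Otherwise $A\cap z^{-1}(S_\gamma)$ is large, and we may assume that $z(A)\subset S_\gamma$.

By Steps 2 and 3, for every $\xi<\omega_1$ there is $u_\xi\in A^*$, with all labels of level $\xi$, such that $z^*(u_\xi)\in S_\gamma\subset W\setminus F_\gamma$. Since $W$ is weakly metrizable, $W\setminus F_\gamma$ is a countable union of relatively weakly open sets whose weak closures miss $F_\gamma$. One of them, say $O$, contains $z^*(u_\xi)$ for uncountably many $\xi$. Then $A'=A\cap z^{-1}(O)$ is large and satisfies (4).

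There are only countably many pairs $(z,\gamma)$. We thus obtain large sets $A_1\supset A_2\supset\cdots$ such that each pair satisfies (4) with $A'$ equal to some $A_k$. No $A_k$ is covered by finitely many non-thick sets. Hence there is a thick ultrafilter $\mathcal U$ that contains every $A_k$. By (4), $z(\mathcal U)$ is $\beta$-good for all $z\in\mathcal Z$. ∎

Polyhedrality enters only in the next result. The rescaling of the boundary in its proof is a standard device of polyhedral renorming (cf. [8]).

**Theorem 3.6** (Tame maps into polyhedral spaces). Let $W$ be a weakly compact subset of a separable isomorphically polyhedral space. Let $z:\mathcal L\to W$ be tame, with $\inf_t\|z(t)\|>0$. Then $\lim z(\mathcal U)\neq0$ for some thick ultrafilter $\mathcal U$.

*Proof.* After renorming and scaling, we may assume that the space has a boundary $\{f_n:n\in\mathbb N\}$ and that $\|z(t)\|\ge1$ for all $t$. Put $\phi_n=(1+\frac1n)f_n$ and
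$$Z_0=\{y\in W:\ \phi_n(y)\le1\text{ for all }n\}.$$
For $N\ge0$ put
$$H_N=\{y\in W:\ \phi_n(y)\le1\text{ for all }n\le N,\ \text{ and }\phi_n(y)\ge1\text{ for some }n>N\}.$$
The sets $H_N$ decrease, $z(\mathcal L)\subset H_0$, and $0\notin H_0$. Each $x\in Z_0$ attains its norm at some $f_n$, so $\|x\|<1$. Each $y\in H_N$ satisfies $\|y\|\ge\frac{N+1}{N+2}$. Therefore every $x\in Z_0$ is at positive distance from some $H_N$.

We define weakly compact sets $Z_\gamma$ by recursion. If $Z_\gamma\neq\emptyset$, pick a point of continuity $x_\gamma$ of $Z_\gamma$ and an integer $N_\gamma$ with $d(x_\gamma,H_{N_\gamma})>0$. Then pick a weakly closed relative weak neighbourhood $V_\gamma$ of $x_\gamma$ in $W$ such that $d(V_\gamma\cap Z_\gamma,H_{N_\gamma})>0$. Set
$$S_\gamma=V_\gamma\cap H_{N_\gamma},\qquad F_\gamma=V_\gamma\cap Z_\gamma,\qquad Z_{\gamma+1}=Z_\gamma\setminus\operatorname{int}V_\gamma,$$
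where the interior is relative to $(W,w)$. At limit ordinals take intersections. Since $(W,w)$ is second countable, $Z_\alpha=\emptyset$ for some countable $\alpha$.

We claim that, for $\beta\le\alpha$ and $N\ge0$,
$$\mathcal V\text{ is }\beta\text{-good and }H_N\in\mathcal V\quad\Longrightarrow\quad\lim\mathcal V\in H_N\cup Z_\beta.\tag{5}$$
Suppose that $x=\lim\mathcal V\notin H_N$. We have $\phi_n(x)\le1$ for $n\le N$, and hence $\phi_n(x)<1$ for all $n>N$. So $x\in Z_0$, and $\mathcal V$ contains each set $\{\phi_n<1\}$ with $n>N$. It follows that $\mathcal V$ contains every $H_{N'}$.

If $x\notin Z_\beta$, then $x\in Z_\gamma\cap\operatorname{int}V_\gamma$ for some $\gamma<\beta$. This gives $S_\gamma\in\mathcal V$ and $x\in F_\gamma$, which is impossible for a $\beta$-good ultrafilter. This proves (5).

Since $V_\gamma$ is weakly closed, (5) implies (H). By Proposition 3.5 there is a thick $\mathcal U$ such that $z(\mathcal U)$ is $\alpha$-good. Applying (5) with $\beta=\alpha$ and $N=0$ gives $\lim z(\mathcal U)\in H_0$. ∎

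### 3.3. Approximation of $\operatorname{Max}(K,P)$ by $\operatorname{Pos}(K,P)$

*Proof of Theorem 3.2.* Suppose that the conclusion fails. After a translation and a dilation, we have a weakly compact convex set $K$ of diameter at most $1$ and a number $\varepsilon>0$ such that
$$K\cap P=\{0\},\qquad\|x\|\ge\varepsilon\ \text{ for all }x\in\operatorname{Pos}(K,P).$$
Take $\delta$ and $\kappa$ from Lemma 2.2(2), and set
$$K_n=K\cap P_{\delta/n},\qquad\rho(x)=d(x,-P_\delta),\qquad a=\min\{1,\kappa\varepsilon\}.$$
The sets $K_n$ are weakly compact and convex, and they decrease to $\{0\}$. Hence every weak neighbourhood of $0$ contains some $K_n$. Also, $d(x,P)\le\delta/n$ for $x\in K_n$.

There are $n_0$ and $b>0$ such that
$$x\in K_{n_0},\ \ \|x\|\ge a/2\quad\Longrightarrow\quad\|Tx\|\ge b.\tag{6}$$
Otherwise we could find $x_n\in K_n$ with $\|x_n\|\ge a/2$ and $Tx_n\to0$. This sequence is weakly null and $d(x_n,P)\to0$, which contradicts the hypothesis on $T$.

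For $y\in K_n$, use Lemma 2.2(1) to choose
$$r_n(y)\in\operatorname{Pos}(K,P)\cap(y+P_{\delta/n}).$$
Then $r_n(y)\in K_n$, $\rho(y-r_n(y))=0$ and $\rho(r_n(y))\ge a$. We apply Proposition 3.3 to the sequence $(K_{n_0+n})_n$. It yields a tame map $z$ with
$$z(t)\in K_{n_0+\min\operatorname{supp}t},\qquad\|z(t)\|\ge\rho(z(t))\ge a/2.$$

The map $Tz$ is tame, and $\|Tz(t)\|\ge b$ by (6). Its range is countable and relatively weakly compact, so it lies in a weakly compact subset of a separable isomorphically polyhedral space.

Along any thick ultrafilter, $\min\operatorname{supp}t$ tends to infinity. Hence $z(t)$ and $Tz(t)$ tend weakly to $0$ along it. This contradicts Theorem 3.6. ∎

**Example 3.7.** Regard
$$K=\{x\in B_{\ell^2}:\ nx_1+x_n^2\le0\ \text{ for all }n\ge2\}$$
as a subset of $c_0$, ordered by $(c_0)_+$. The origin is maximal. It is not positive, since $K$ contains $se_2-\frac{s^2}2e_1$ for small $s>0$. The points $\frac12e_n-\frac1{4n}e_1\in K$ have norm $\frac12$, tend weakly to $0$, and approach the cone. So the origin is not a point of continuity of $K$, and it is not strictly maximal in the sense of [5]. Neither hypothesis of [5, Corollary 2.4] holds, but Theorem 3.2 applies.

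### 3.4. Failure of approximation

The constructions in this subsection use a device from [5, Proposition 3.7]: a parabola tangent to the cone prevents the origin from being positive.

**Proposition 3.8** (Normality is necessary). Let $X$ be a Banach space that contains no copy of $\ell^1$. If a closed convex cone $P\subset X$ with base is not normal, then it fails the strong ABB property.

*Proof.* There are vectors $0\preceq q_n\preceq c_n$ with $\|q_n\|=1$ and $\|c_n\|\to0$. The sequence $(q_n)$ has no norm cluster point, since such a point would be a unit vector in $P\cap(-P)$. By Rosenthal's theorem we may assume that $(q_n)$ is weakly Cauchy and separated.

Put $p_n=q_{2n}-q_{2n+1}+c_{2n+1}$ and $b_n=c_{2n}+c_{2n+1}$. Then $0\preceq p_n\preceq b_n$, the sequence $(p_n)$ is weakly null, and $\liminf\|p_n\|>0$. Passing to a subsequence, we may assume that $(p_n)$ is a seminormalized basic sequence and that $\sum4^n\|b_n\|<\infty$. With $u=\sum4^{n+1}b_n\in P\setminus\{0\}$ we get
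$$0\preceq p_n\preceq4^{-n-1}u.$$

Take $v_0\in P$ that is not a multiple of $u$, and subtract from it the largest multiple of $u$ that leaves it in $P$. The resulting vector $v\in P\setminus\{0\}$ satisfies
$$av-bu\notin P\qquad(a\ge0,\ b>0).\tag{7}$$
Define
$$x_n=p_n+2^{-n}v-4^{-n}u,\qquad K=\Bigl\{\sum\lambda_nx_n:\ \lambda_n\ge0,\ \sum\lambda_n\le1\Bigr\}.$$
The set $K$ is convex, and it is weakly compact because $(x_n)$ is weakly null. Since $x_n\preceq2^{-n}v-\frac34\,4^{-n}u$, it follows from (7) that $\sum\lambda_nx_n\notin P$ unless all $\lambda_n$ vanish. In particular, $0\in\operatorname{Max}(K,P)$.

Let $f\in\operatorname{inn}P^*$. Then $f(x_n)\to0$, and $f(x_n)>0$ for large $n$. For $n\ge2$, a direct computation gives
$$x_n-\tfrac13x_{n-1}-\tfrac23x_{n+1}=\tfrac12\,4^{-n}u+p_n-\tfrac13p_{n-1}-\tfrac23p_{n+1}\succeq\tfrac18\,4^{-n}u.$$
So no term of the sequence $(f(x_n))$ is less than or equal to both of its neighbours. Its maximum, which is positive, is therefore attained at one index or at two consecutive indices. Hence $\operatorname{Pos}(K,P)$ is contained in the union of the segments $[x_n,x_{n+1}]$.

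None of these segments contains $0$. Their distances from $0$ stay bounded below as $n\to\infty$, because $(p_n)$ is seminormalized and basic and $\|x_n-p_n\|\to0$. Thus $0\notin\overline{\operatorname{Pos}(K,P)}^{\|\cdot\|}$. ∎

*Proof of Theorem 3.1.* If $P$ is normal, apply Theorem 3.2 with $T$ the identity. For the converse, $X$ contains no copy of $\ell^1$ by Theorem 2.3, so Proposition 3.8 applies. ∎

**Corollary 3.9** (Spaces of continuous functions). Let $\Omega$ be a compact Hausdorff space such that $C(\Omega)_+$ has a base (for instance, a separable one). Then $C(\Omega)_+$ has the strong ABB property if and only if $\Omega$ is scattered. In particular, the property holds in $c$ and fails in $\ell^\infty$ and in $C[0,1]$.

*Proof.* The scattered case follows from Theorem 3.1. If $\Omega$ is not scattered, it maps continuously onto $[0,1]$ by [16].

The convex set $B=B_{\ell^2}\cap\ell^2_+$ is weakly compact and metrizable, so it is a continuous image of the Cantor set. Extending affinely over the gaps shows that it is a continuous image of $[0,1]$. Let $\pi:\Omega\to(B,w)$ be a continuous surjection, and put $Jx=\langle x,\pi(\cdot)\rangle$. Then $J$ is an isomorphic embedding of $\ell^2$ into $C(\Omega)$, and $Jx\ge0$ if and only if $x\ge0$.

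Consequently, for $K\subset\ell^2$,
$$\operatorname{Max}(JK,C(\Omega)_+)=J\operatorname{Max}(K,\ell^2_+),\qquad\operatorname{Pos}(JK,C(\Omega)_+)\subset J\operatorname{Pos}(K,\ell^2_+).$$
Take $K=\{x\in B_{\ell^2}:x_1+x_n^2\le0\text{ for all }n\ge2\}$. The proof of [5, Proposition 3.7] shows that the origin is maximal in $K$ and that no positive point has norm less than $1$. Hence $JK$ is a counterexample in $C(\Omega)$. ∎

One might suspect that Theorem 3.1 holds merely because polyhedral spaces have no infinite-dimensional reflexive subspaces. This is not the case.

**Proposition 3.10** (Failure in a $c_0$-saturated lattice). There is a $c_0$-saturated Banach space with a $1$-unconditional basis whose lattice cone fails the strong ABB property.

*Proof.* Give the point $(i,k)$ of $\mathbb N\times\{0,1,2,\dots\}$ the measure $\mu(i,k)=2^{-k}$. Let $y^\#$ denote the decreasing rearrangement of $|y|$ with respect to $\mu$. Put
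$$\Phi_y(\tau)=\frac1{\min\{\tau^{1/2},\tau^{3/4}\}}\int_0^\tau y^\#,\qquad\|y\|=\sup_{\tau>0}\Phi_y(\tau).$$
Let $Y$ be the completion of the finitely supported functions under this norm. We take $X=\mathbb R^2\oplus Y$ with its lattice cone $P$, which is normal and has a base. By Hölder's inequality, the reflexive space $E=L^2(\mu)\cap L^4(\mu)$ is continuously included in $Y$.

*The space is $c_0$-saturated.* It suffices to find a copy of $c_0$ in the closed span of any normalized sequence $(y_n)\subset Y$ with disjoint finite supports. Each $\Phi_{y_n}$ tends to zero at $0$ and at $\infty$.

Suppose first that $\int_0^1y_n^\#\to0$ along a subsequence. Along it, $\Phi_{y_n}\to0$ uniformly on compact subsets of $(0,\infty)$. After a further extraction and renumbering, the sets $\{\Phi_{y_n}>2^{-n}\}$ are pairwise disjoint, so $\sum\Phi_{y_n}\le2$. Since $\Phi_y$ is subadditive in $y$, this subsequence is equivalent to the basis of $c_0$.

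Otherwise $\int_0^1y_n^\#\ge c>0$ for all $n$. A sum $y$ of $m$ distinct terms then satisfies
$$\|y\|\ge\Phi_y(m)\ge c\,m^{1/2},\qquad\int_0^1y^\#\le\sup\Bigl\{\sum_{n=1}^m\tau_n^{3/4}:\ \tau_n\ge0,\ \sum_{n=1}^m\tau_n=1\Bigr\}=m^{1/4}.$$
So normalized successive sums with $m\to\infty$ fall under the first case.

*The counterexample.* For $\lambda\in[0,1]^{\mathbb N}$ with $\sum\lambda_i\le1$, define
$$\theta(\lambda)(i,k)=\min\{1,2^k\lambda_i\}.$$
Each coordinate of $\theta$ is concave and nondecreasing in $\lambda$. Summing geometric series gives
$$\int\theta(\lambda)^4\,d\mu\le\int\theta(\lambda)^2\,d\mu\le4,\qquad\mu\{\theta(\lambda)=1\}\ge\sum\lambda_i.$$

Let $K$ consist of the triples $(s,-\tau,y)$ such that $s\ge0$, $s^2\le\tau\le1$, and $0\le y\le\theta(\lambda)$ for some $\lambda\in[0,\tau]^{\mathbb N}$ with $\sum\lambda_i\le1$. This set is convex, bounded in $\mathbb R^2\oplus E$, and closed under coordinatewise limits. It is therefore weakly compact in $X$. Clearly $K\cap P=\{0\}$, so the origin is maximal.

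A strictly positive functional takes a positive value at $(s,-s^2,0)$ for small $s>0$. So every positive point $(s,-\tau,y)$ has $\tau>0$. Since this point is maximal, $y=\theta(\lambda)$.

Moreover, $\sum\lambda_i=1$. Otherwise we could increase some $\lambda_i<\tau$, and this would increase $y(i,0)$. Thus $\mu\{y=1\}\ge1$ and $\|y\|\ge\Phi_y(1)=1$. Hence $0\notin\overline{\operatorname{Pos}(K,P)}^{\|\cdot\|}$. ∎

**Remark 3.11.** Proposition 3.3 and Lemma 2.2 are valid in every Banach space. So whenever a normal cone fails the strong ABB property, the space contains a tame map that has relatively weakly compact range, is bounded away from $0$, and tends weakly to $0$ as $\min\operatorname{supp}t\to\infty$. Theorem 3.6 excludes such maps in polyhedral spaces. We do not know whether the existence of such a map in a space always produces a normal cone that fails the property. Nor do we have a characterization of the strong ABB property that is valid in all Banach spaces.
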